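# On the Moreau–Yosida approximation of hierarchical spike-and-slab posteriors: a spurious phase and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé (2015) approximates spike-and-slab posteriors on $\mathbb R^d$ by a forward-backward envelope with parameter $\gamma$. His error bounds are proved for a fixed slab, but the method is run with a hyperprior on the slab. We study this hierarchical version for smooth convex negative log-likelihoods, sparse model priors, and elastic-net slabs with bounded ridge coefficient. When the approximation is proper, it equals a mixture of a noisy copy of the posterior and a spurious distribution centered at zero, up to an explicit total variation error. The mixture weights are also explicit.

We then consider Gaussian linear regression with $n$ observations, a normalized design, and a bounded $s$-sparse signal with constant signal-to-noise ratio, where $d\ge (ns)^2$ and $s\log d=o(n)$. For two hyperpriors we find the threshold on $\gamma$, constant included, that separates correct model probabilities from maximal error. For Atchadé's uniform hyperprior, the recommended $\gamma$ can lie above the threshold. For a log-normal hyperprior the threshold is $e^{-d+O(\log d)}$. In that case every $\gamma$ in the usual range gives either maximal error, or exponentially slow mixing of all samplers that update the model separately from the other variables.

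## 1. Introduction

A spike-and-slab prior sets each coefficient to zero or draws it from a continuous density, the slab. The resulting posterior has strong statistical guarantees in sparse regression (Castillo et al. (2015)). Two practical difficulties remain. The scale of the slab is rarely known, so it is usually given a hyperprior. And the posterior is a mixture of mutually singular measures, which complicates Markov Chain Monte Carlo (MCMC).

Atchadé (2015) addresses the second difficulty by replacing the negative log-density with its forward-backward envelope. For a fixed slab he bounds the error by $\sqrt{\gamma d}$ plus a term linear in $\gamma$ and $d$. Related approximations of log-concave targets are analyzed by Pereyra (2016), Durmus et al. (2018) and Eftekhari et al. (2022). Related sparse quasi-posteriors are studied by Atchadé and Bhattacharyya (2018). These analyses also keep the penalty fixed.

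The sampler of Atchadé (2015), however, learns the slab parameters, and Section 5.1 of that paper asserts that the error bound carries over. The closest work on hierarchical envelopes that we know of is Heng et al. (2022). They put a hyperprior on the radius of an $\ell_1$-ball and choose it to cancel the volume of the ball, so that the smoothed posterior is proper. They then prove convergence as the smoothing vanishes. This leaves open how small $\gamma$ must be in high dimension, and what the approximation looks like when $\gamma$ is too large.

### 1.1. Main contribution

The envelope keeps the height of a slab but widens it to at least $\sqrt{2\pi\gamma}$. A narrow slab therefore gains mass, and it does so once for each selected variable. Let $p_\phi$ be the slab with hyper-parameter $\phi$, and $K$ the number of selected variables. We show that the effect is governed by the prior moment
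$$W_\gamma=\mathsf E\Big[\big(\sqrt{2\pi\gamma}\,p_\phi(0)\big)^K;\ K\ge1\Big].$$

Let $B$ be the Bayes factor against the null model. Under the smoothness and prior assumptions H1–H2 below, and when $W_\gamma<\infty$, Theorem 2 shows that the approximation satisfies
$$\check\Pi_\gamma\approx\frac{B}{B+W_\gamma}\,\hat\Pi_\gamma+\frac{W_\gamma}{B+W_\gamma}\,\Gamma_\gamma ,$$
with an error bound that does not otherwise depend on the hyperprior. Here $\hat\Pi_\gamma$ is the posterior with Gaussian noise added to the coefficients, and under $\Gamma_\gamma$ the coefficients are pure noise. Whenever the error bound is small, this gives matching upper and lower bounds on the error of the method.

We apply the result to sparse linear regression with $d\ge(ns)^2$ and $s\log d=o(n)$, under the assumptions H3–H4 on the design and the signal. No restricted eigenvalue condition is needed.

- For Atchadé's uniform hyperprior and for a log-normal hyperprior, we find the exact threshold on $\gamma$ (Theorem 5). Above it the $\beta$-distance to the posterior tends to its maximum, and a positive fraction of all variables is selected.
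- A fixed hyperprior with all moments finite can force $\gamma$ below any prescribed sequence (Proposition 6).
- For samplers that update the model separately from the other variables, we prove exponential lower bounds on the mixing time (Theorem 7). Atchadé (2015) raises the trade-off between accuracy and mixing as an open problem. For these samplers and the log-normal hyperprior, no admissible $\gamma$ achieves both.

Section 2 describes the posterior and Section 3 contains the general results. Section 4 treats linear regression, and Section 5 discusses limitations. The proofs are in the Appendix.

### 1.2. Notation

Let $\Delta=\{0,1\}^d$. For $\delta\in\Delta$ we write $K=\|\delta\|_0$, $\mathbb R^d_\delta$ for the vectors supported on $\delta$, and $\mu_\delta$ for Lebesgue measure on $\mathbb R^d_\delta$. We set $\|x\|_A^2=x'Ax$, and write $\nu(f)$ for the integral of $f$ under $\nu$.

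The distance $\mathsf d_{\rm tv}$ is the supremum of $|\nu(f)-\nu'(f)|$ over $\|f\|_\infty\le1$. The distance $\mathsf d_\beta$ is the same supremum over functions of $(\delta,\theta)$ with $\|f\|_\infty+\mathrm{Lip}(f)\le1$, for the metric $(\|\delta-\delta'\|_0^2+\|\theta-\theta'\|^2)^{1/2}$. Both distances are at most $2$.

## 2. Hierarchical posterior distributions with sparse priors

Let $G$ be a joint prior for the model $\delta$ and a hyper-parameter $\phi$, with expectation $\mathsf E$ and with $G(K\ge1)>0$. The hyper-parameter determines two numbers $\lambda,\eta\ge0$, not both zero. Given $(\delta,\phi)$, the coefficients with $\delta_j=0$ vanish. The others are independent with the elastic-net density
$$p_\phi(x)\propto\exp\big(-\lambda|x|-\eta x^2/2\big).$$

Let $\ell$ be the negative log-likelihood. Set $P(\theta|\delta,\phi)=-\sum_{j:\delta_j=1}\log p_\phi(\theta_j)$ on $\mathbb R^d_\delta$, and $P=+\infty$ elsewhere. With $h=\ell+P$, the posterior is
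$$\check\Pi(\delta,\mathrm d\phi,\mathrm d\theta)=\frac1B\,G(\delta,\mathrm d\phi)\,e^{\ell(0)-h(\theta|\delta,\phi)}\mu_\delta(\mathrm d\theta).$$
The normalizing constant $B$ is the Bayes factor against the model $\theta=0$.

**H1.** The function $\ell$ is twice continuously differentiable and bounded below. There are symmetric matrices $H_0,H_1$ with $0\preceq H_0\preceq\nabla^2\ell(\theta)\preceq H_1$ for all $\theta$.

We write
$$L=\lambda_{\max}(H_1),\qquad R=\ell(0)-\inf\ell,\qquad g=\|\nabla\ell(0)\|_\infty .$$
We call $\gamma$ *admissible* if $0<\gamma<1/L$, and then set
$$A_i=I-\gamma H_i,\qquad D_\gamma=(\det A_0/\det A_1)^{1/2}.$$
The likelihoods covered by the explicit bound of Atchadé (2015) satisfy H1 with $H_0=0$ and $H_1=LI$. If $\ell$ is quadratic we take $H_0=H_1$, so that $D_\gamma=1$.

## 3. The Moreau–Yosida approximation of the hierarchical posterior

The forward-backward envelope is $h_\gamma(\theta|\delta,\phi)=\min_xF_\theta(x)$, where
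$$F_\theta(x)=\ell(\theta)+\langle\nabla\ell(\theta),x-\theta\rangle+P(x|\delta,\phi)+\frac{\|x-\theta\|^2}{2\gamma}.$$
The distribution sampled in Atchadé (2015, Section 5.2) has the form
$$\check\Pi_\gamma(\delta,\mathrm d\phi,\mathrm d\theta)\propto G(\delta,\mathrm d\phi)\,(2\pi\gamma)^{K/2}e^{-h_\gamma(\theta|\delta,\phi)}\,\mathrm d\theta. \tag{1}$$
Throughout, we set
$$\tau=\sqrt{2\pi\gamma}\,p_\phi(0),\qquad\text{so that}\qquad W_\gamma=\mathsf E[\tau^K;K\ge1].$$

**Proposition 1.** *Assume H1, and let $\gamma$ be admissible. The measure in (1) has finite mass if and only if $\mathsf E[p_\phi(0)^K]<\infty$, or equivalently $W_\gamma<\infty$.*

*Proof.* See the Appendix. ∎

For example, take a Laplace or Gaussian slab whose scale is independent of $\delta$ and has a uniform, half-normal or half-Cauchy prior starting at zero. The posterior is then proper, but (1) is improper for every admissible $\gamma$. This is the obstruction that Heng et al. (2022) avoid by their choice of hyperprior. Our concern below is the proper case.

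### 3.1. Connection with Gaussian data augmentation

Let $N_\gamma$ be the density of $\mathbf N(0,\gamma A_0^{-1})$. Define $\hat\Pi_\gamma$ as the law of $(\delta,\phi,\theta+\xi)$, where $(\delta,\phi,\theta)\sim\check\Pi$ and $\xi\sim N_\gamma$ are independent. It has the exact $(\delta,\phi)$-marginal, and
$$\mathsf d_\beta(\hat\Pi_\gamma,\check\Pi)\le\sqrt{\gamma d/(1-\gamma L)}. \tag{2}$$
For quadratic $\ell$, the variable $\theta+\xi$ is a linear transform of the Hubbard–Stratonovich variable used for sparse regression by Zheng and Duan (2023) and Montanari and Wu (2024).

The second component of the mixture is
$$\Gamma_\gamma(\delta,\mathrm d\phi,\mathrm d\theta)=\frac1{W_\gamma}\,\mathbf 1_{\{K\ge1\}}\,\tau^K\,G(\delta,\mathrm d\phi)\,N_\gamma(\theta)\,\mathrm d\theta .$$
It depends on the likelihood only through $H_0$. In linear regression it does not depend on the response.

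### 3.2. Approximation bounds

**H2.** For some $u>1$ with $d^{u-1}\ge8$, we have $G(K=k)\le d^{-(u-1)k}$ for all $k\ge1$. Moreover $\eta\le L$ almost surely.

The first condition holds for Bernoulli priors with inclusion probability $\mathsf q=d^{-u}$ or $\mathsf q\sim\mathbf{Beta}(1,d^u)$. The second is also imposed by Atchadé (2015) in linear regression. There is no restriction on $\lambda$.

**Theorem 2.** *Assume H1–H2. Let $\gamma$ be admissible with $W_\gamma<\infty$, and set*
$$w_\gamma=\frac{W_\gamma}{B+W_\gamma},\qquad \varepsilon_\gamma=D_\gamma-1+\sqrt\gamma\,g\,(1+R)+\frac{\sqrt{\log d}}{d^{u-1}}+\frac1d .$$
*Then, for an absolute constant $c$,*
$$\mathsf d_{\rm tv}\big(\check\Pi_\gamma,\ (1-w_\gamma)\hat\Pi_\gamma+w_\gamma\Gamma_\gamma\big)\le c\,\varepsilon_\gamma , \tag{3}$$
*and the $(\delta,\phi)$-marginals satisfy*
$$\Big|\mathsf d_{\rm tv}\big(\check\Pi_\gamma^{\delta,\phi},\check\Pi^{\delta,\phi}\big)-2w_\gamma\Big|\le c\,\varepsilon_\gamma . \tag{4}$$

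*Proof.* See the Appendix. ∎

**Remark 3.** Along any sequence of problems with $\varepsilon_\gamma\to0$, the distance in (4) tends to zero if and only if $W_\gamma=o(B)$. The quantity $W_\gamma$ is a polynomial in $\sqrt\gamma$ whose coefficients depend on the prior alone. Since $B\ge G(K=0)\ge1/2$, the condition $W_\gamma\to0$ is sufficient, and it can be checked before seeing the data.

## 4. Application to Bayesian linear regression

Let $\ell(\theta)=\|Z-X\theta\|^2/2$ with $X\in\mathbb R^{n\times d}$. The noise variance is known and scaled to one. We take $H_0=H_1=X'X$.

**H3.** We have $n\le d$, and every column of $X$ has squared norm $n$. The response is $Z=X\theta_\star+\epsilon$ with $\epsilon\sim\mathbf N(0,I_n)$. Here $\theta_\star\in\mathbb R^d_{\delta_\star}$, $\|\delta_\star\|_0=s\ge1$, and $\|\theta_\star\|_\infty\le c_0$ for a constant $c_0\ge1$.

The matrix $X'X$ has trace $nd$ and rank at most $n$, so $d\le L\le nd$. In this model the error term of Theorem 2 can be improved.

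**Theorem 4.** *Assume H2–H3, $\mathsf E[p_\phi(0)^K]<\infty$, and*
$$G\big(\delta=\delta_\star,\ 1/c_0\le\lambda\le c_0,\ \eta\le c_0\big)\ge d^{-c_0s}. \tag{5}$$
*There is a constant $c=c(u,c_0)$ such that the following holds with probability at least $1-3/d$. For all admissible $\gamma$, the bounds (3) and (4) hold with $\varepsilon_\gamma$ replaced by*
$$\varepsilon'_\gamma=\sqrt{\gamma ns^3\log d}+\frac{\sqrt\gamma\,ns+\sqrt{\log d}}{d^{u-1}}+\frac1d .$$
*Moreover,*
$$\Big|\log B-\tfrac12\|X\theta_\star\|^2\Big|\le\|X\theta_\star\|\sqrt{2\log d}+c\,s\log d . \tag{6}$$

*Proof.* See the Appendix. ∎

From now on we let $d\to\infty$ with $u$ and $c_0$ fixed. Limits of quantities that depend on $Z$ are in probability.

**H4.** We have $d\ge(ns)^2$, $s\log d=o(n)$, and $n/c_0\le\|X\theta_\star\|^2\le c_0n$.

Under H3–H4, $\varepsilon'_\gamma\to0$ uniformly over the admissible range, because $\gamma<1/d$.

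### 4.1. Sharp thresholds for two hyperpriors

Let $\mathsf q\sim\mathbf{Beta}(1,d^u)$ be a component of $\phi$, and let the $\delta_j$ be independent $\mathbf{Ber}(\mathsf q)$ given $\phi$. The slab parameters are independent of $(\mathsf q,\delta)$, and follow one of two laws.

**(U)** This is the hyperprior of Atchadé (2015, Section 5.1). We take $\lambda=\alpha\lambda_1$ and $\eta=(1-\alpha)\lambda_2$, where $\lambda_1,\lambda_2$ are independent $\mathbf U(\mathsf a,M)$ and $(1-\alpha)M\le L$. We assume that $\alpha\in(0,1]$ and $\mathsf a\in(0,1)$ are fixed, and that $M$ lies between $2$ and a fixed power of $d$. Set
$$\gamma_c=\frac{2\,d^{2u-2}}{\pi\alpha^2M^2}.$$

**(LN)** We take $\eta=0$ and $\log\lambda\sim\mathbf N(0,1)$. This is a Laplace analogue of the funnel of Neal (2003). Set
$$\gamma_c=\frac2\pi\,d^{2u-2}e^{2-d}.$$

**Theorem 5.** *Assume H3–H4 and either (U) or (LN). Let $\gamma$ be any sequence of admissible values.*

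1. *If $\limsup\gamma/\gamma_c<1$, then $\mathsf d_{\rm tv}(\check\Pi_\gamma,\hat\Pi_\gamma)\to0$.*
2. *If $\liminf\gamma/\gamma_c>1$, then $\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)\to2$. In this case the posterior concentrates on models of size $O(s)$, whereas $\check\Pi_\gamma$ concentrates on*
$$K/d=1-\sqrt{\gamma_c/\gamma}+o(1)\ \text{ under (U)},\qquad K>d/2\ \text{ under (LN)}.$$

*Proof.* See the Appendix. ∎

The linear regression bound of Atchadé (2015) contains the term $\frac32\gamma(\alpha\lambda_1)^2d$. With $M$ in place of $\lambda_1$, this term is small only for $\gamma\ll1/(\alpha^2M^2d)$. The true threshold under (U) exceeds that scale by the factor $\frac2\pi d^{2u-1}$. Below the threshold the model probabilities are asymptotically exact. By (2), the $\beta$-distance then vanishes as well if $\gamma d\to0$ and $\gamma L\le1/4$.

The threshold can be crossed within the recommendations of that paper. Take $\gamma=\gamma_0/L$ with $\gamma_0\in(0,1/4]$ fixed, and $M=L$, which is allowed for every $\alpha$. Then
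$$\frac\gamma{\gamma_c}=\frac{\pi\alpha^2\gamma_0L}{2d^{2u-2}}\ge\frac{\pi\alpha^2\gamma_0}2\,d^{3-2u}.$$
For $1<u<3/2$ the approximation therefore selects all but a vanishing fraction of the variables, for every design and signal satisfying H3–H4. If $L=O(d)$ and $u>3/2$, its model probabilities are asymptotically exact.

Under (LN), $\gamma$ must be exponentially small. Other hyperpriors can be arbitrarily worse.

**Proposition 6.** *Let $(\gamma_d)$ be any positive sequence. There is a law for $\lambda$, independent of $d$ and with all moments finite, with the following property. Under H3–H4, with $\eta=0$ and the above prior on $\delta$, we have $\mathsf d_\beta(\check\Pi_\gamma,\check\Pi)\to2$ along every sequence of admissible $\gamma\ge\gamma_d$.*

*Proof.* See the Appendix. ∎

### 4.2. Markov Chain Monte Carlo

Call a Markov chain *blockwise* if each transition leaves $\check\Pi_\gamma$ invariant and keeps either $\delta$ or $(\phi,\theta)$ unchanged. The Metropolized-Gibbs scheme of Atchadé (2015), with its tuning parameters held fixed, is of this type. So is the ideal sampler that draws each of the two blocks exactly.

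**Theorem 7.** *Assume H3–H4, and let $\gamma$ be any sequence of admissible values. The following statements hold uniformly over blockwise chains.*

1. *Under (U), start the chain from $\hat\Pi_\gamma$, and let $Q_j$ be its law after $j$ transitions. For some constant $c>0$,*
$$\max_{j\le e^{cn}}\mathsf d_{\rm tv}(Q_j,\hat\Pi_\gamma)\to0 .$$
2. *Under (LN) with $\gamma\le2\gamma_c$, start the chain from $\check\Pi_\gamma(\cdot\,|\,\delta=0)$. With probability tending to one it remains in the null model for $e^{d/10}$ transitions, although $\check\Pi_\gamma(\delta=0)\to0$.*

*Proof.* See the Appendix. ∎

Above the threshold, part 1 describes a sampler that reports correct model probabilities for an exponentially long time only because it has not converged. Part 2 and Theorem 5 together cover every admissible $\gamma$ under (LN). For $\gamma\ge2\gamma_c$ the target is at asymptotically maximal distance from the posterior. For $\gamma\le2\gamma_c$ the worst-case mixing time is at least $e^{d/10}$.

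## 5. Further Discussion

Our results do not contradict the theorems that Atchadé (2015) proves for a fixed slab. They determine when the method survives a hyperprior. We make no claim about the simulations in that paper, whose dimensions fall outside H4.

In linear regression the spurious phase can be removed by targeting $\hat\Pi_\gamma$. This amounts to replacing $(2\pi\gamma)^{K/2}e^{-h_\gamma}$ in (1) by $\int e^{-F_\theta}\,\mathrm d\mu_\delta$. The integral factorizes over coordinates, so under Bernoulli priors the $\delta_j$ remain independent given $(\phi,\theta)$.

We do not claim that the remainders $\varepsilon_\gamma$ and $\varepsilon'_\gamma$ are optimal. Theorem 2 does not cover an unbounded ridge coefficient, and Theorem 7 does not cover joint moves of the model and the other variables.

## 6. APPENDIX: Proof of the main results

We set $m=d^{u-1}$, $\omega_k=G(K=k)$ and $b=b(\lambda,\eta)=2p_\phi(0)$, so that $\tau=b\sqrt{\pi\gamma/2}$. The letter $c$ denotes constants that may change from line to line. For fixed $(\delta,\phi)$, which we omit from the notation, define
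$$f(\theta)=N_\gamma(0)(2\pi\gamma)^{K/2}e^{\ell(0)-h_\gamma(\theta)},$$
$$f_1(\theta)=\int e^{\ell(0)-h(x)}N_\gamma(\theta-x)\,\mu_\delta(\mathrm dx),\qquad f_2(\theta)=\tau^KN_\gamma(\theta).$$
Let $C_\gamma=\int f$ and $C=\int f_1$. Note that $C\le e^R$ and $\mathsf EC=B$.

Let $\nu,\nu_1,\nu_2$ be the measures with densities $f$, $f_1$ and $f_2\mathbf 1_{\{K\ge1\}}$ with respect to $G(\delta,\mathrm d\phi)\,\mathrm d\theta$. Then
$$\nu\propto\check\Pi_\gamma,\qquad\nu_1=B\,\hat\Pi_\gamma,\qquad\nu_2=W_\gamma\,\Gamma_\gamma .$$

### 6.1. Proof of Proposition 1

We start with two lemmas that are used throughout. For $\rho\ge0$ put
$$\Lambda(\rho)=\sup_x\big[\ell(0)-\ell(x)-\rho\|x\|_1\big].$$
By convexity, $\Lambda(\rho)=0$ for $\rho\ge g$.

**Lemma 8.** *For all $\eta'>0$,*
$$\lambda\le b(\lambda,\eta)\le\lambda+\sqrt{2\eta/\pi},\qquad b(\lambda,\eta+\eta')\le b(\lambda,\eta)+\sqrt{2\eta'/\pi}. \tag{7}$$
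*If $b\ge2\rho$, then $C\le2^Ke^{\Lambda(\rho)}$.*

*Proof.* Let $a(\lambda,\eta)$ be the mean of $|x|$ under the slab. Integrating the derivative of $e^{-\lambda x-\eta x^2/2}$ over $(0,\infty)$ gives $b=\lambda+\eta\,a(\lambda,\eta)$. Increasing $\lambda$ or $\eta$ tilts the law of $|x|$ by a decreasing function, so $a$ is nonincreasing in each argument. Since $\eta\,a(0,\eta)=\sqrt{2\eta/\pi}$, the first claim follows. So does the second, because
$$b(\lambda,\eta+\eta')\le\lambda+\eta\,a(\lambda,\eta)+\eta'a(0,\eta').$$

The hazard rate of $|x|$ at $y\ge0$ equals $\big(\int_0^\infty e^{-(\lambda+\eta y)v-\eta v^2/2}\mathrm dv\big)^{-1}\ge b$. Hence $|x|$ is stochastically smaller than an exponential variable of rate $b$. If $b\ge2\rho$, this gives $\int e^{\rho|x|}p_\phi(x)\mathrm dx\le2$. It remains to integrate $e^{\ell(0)-\ell(x)}\le e^{\Lambda(\rho)+\rho\|x\|_1}$ against the prior given $(\delta,\phi)$. ∎

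**Lemma 9.** *Assume H1, and let $\gamma$ be admissible. Then $f\ge\max(f_1,f_2)$, and*
$$C_\gamma\le D_\gamma(1+\tau)^KC. \tag{8}$$
*If $\sqrt\gamma(\lambda-g)\ge r>0$, then also*
$$C_\gamma\le D_\gamma\,\tau^K\big(1+e^{-r^2/2}/r\big)^K. \tag{9}$$

*Proof.* By Taylor's formula and H1,
$$h(x)+\frac{\|x-\theta\|_{A_1}^2}{2\gamma}\le F_\theta(x)\le h(x)+\frac{\|x-\theta\|_{A_0}^2}{2\gamma}. \tag{10}$$
We have $h_\gamma(\theta)\le F_\theta(0)$ and $h(0)=\ell(0)-K\log p_\phi(0)$. The upper bound in (10) therefore gives $f\ge f_2$.

The function $F_\theta$ is $1/\gamma$-strongly convex on $\mathbb R^d_\delta$, so $\int e^{-F_\theta}\mathrm d\mu_\delta\le(2\pi\gamma)^{K/2}e^{-h_\gamma(\theta)}$. With the upper bound in (10), this gives $f\ge f_1$.

To prove (8), let $x_0$ minimize $F_\theta$. For $v\in\mathbb R^d_\delta$,
$$\tfrac12\big[F_\theta(x_0+v)+F_\theta(x_0-v)\big]\le h_\gamma(\theta)+\lambda\|v\|_1+\tfrac12(\eta+\gamma^{-1})\|v\|^2 .$$
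By the symmetry of $\mu_\delta$, the arithmetic-geometric mean inequality and (7),
$$\int e^{-F_\theta}\mathrm d\mu_\delta\ge e^{-h_\gamma(\theta)}\Big(\frac2{b(\lambda,\eta+\gamma^{-1})}\Big)^K\ge e^{-h_\gamma(\theta)}\Big(\frac{\sqrt{2\pi\gamma}}{1+\tau}\Big)^K .$$
Now apply the lower bound in (10) and integrate over $\theta$. Since $N_\gamma(0)\int e^{-\|\theta\|^2_{A_1}/2\gamma}\mathrm d\theta=D_\gamma$, we obtain (8).

For (9) we write the integral as a Gaussian supremum, as in Vitale's (1996) formula for the Wills functional. Convexity gives $h(x)\ge h(0)+(\lambda-g)\|x\|_1$. Insert this in the lower bound of (10), and substitute $x=\sqrt\gamma\,v$ and $\xi=A_1\theta/\sqrt\gamma$. We get
$$C_\gamma\le D_\gamma\tau^K\,\mathbb E\sup_{v\in\mathbb R^d_\delta}\exp\Big(-r\|v\|_1+\langle\xi,v\rangle-\tfrac12\|v\|_{A_1}^2\Big),\qquad\xi\sim\mathbf N(0,A_1).$$
Let $\xi'\sim\mathbf N(0,I-A_1)$ be independent of $\xi$, so that $\zeta=\xi+\xi'$ is standard normal. For each $v$,
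$$e^{\langle\xi,v\rangle-\|v\|_{A_1}^2/2}=\mathbb E\big[e^{\langle\zeta,v\rangle-\|v\|^2/2}\,\big|\,\xi\big].$$
Moving the supremum inside this conditional expectation can only increase the bound. The supremum then separates over coordinates, which gives
$$C_\gamma\le D_\gamma\tau^K\big(\mathbb E\,e^{(|\zeta_1|-r)_+^2/2}\big)^K .$$
Finally,
$$\mathbb E\,e^{(|\zeta_1|-r)_+^2/2}\le1+\sqrt{2/\pi}\int_0^\infty e^{-r^2/2-ry}\,\mathrm dy\le1+e^{-r^2/2}/r .\qquad∎$$

By Lemma 9 and $C\le e^R$,
$$\tau^K\le C_\gamma\le D_\gamma e^R(1+\tau)^K. \tag{11}$$
Since $(1+\tau)^K\le2^d(1+\tau^K)$, the total mass $\mathsf EC_\gamma$ is finite if and only if $\mathsf E\tau^K$ is finite. As $K\le d$, this is equivalent to $\mathsf E[p_\phi(0)^K]<\infty$, which proves Proposition 1. ∎

### 6.2. Proof of Theorem 2

We prove a version with a free parameter, which also serves for Theorem 4. Put
$$t=1+3\sqrt\gamma\,g+3\sqrt{\log d},\qquad S=\{K\ge1,\ \tau>t\}.$$
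By (7) and $\gamma\eta\le1$,
$$\lambda\sqrt{\pi\gamma/2}\le\tau\le\lambda\sqrt{\pi\gamma/2}+1. \tag{12}$$
Thus $\tau>t$ implies $\sqrt\gamma\,\lambda\ge2\sqrt\gamma\,g+2\sqrt{\log d}$, and in particular $b\ge2g$. We apply Lemma 8 with $\rho=g$, and (9) with $r=2\sqrt{\log d}$, to get
$$C\le2^K\quad\text{and}\quad C_\gamma\le D_\gamma e^{1/d}\tau^K\qquad\text{whenever }\tau>t. \tag{13}$$

**Lemma 10.** *Under the assumptions of Theorem 2, let $\rho\ge0$, $\tau_0=\rho\sqrt{2\pi\gamma}$, and*
$$\mathsf e(\rho)=D_\gamma-1+\frac1d+\big[\check\Pi(e^{\tau_0K})-1\big]+\frac tm\Big(1+\frac{e^{\Lambda(\rho)}}B\Big).$$
*If $\mathsf e(\rho)\le1/8$, then (3) and (4) hold with $\mathsf e(\rho)$ in place of $\varepsilon_\gamma$. Moreover $\nu(S^c)\le(1+c\,\mathsf e(\rho))B$. The constant $c$ is absolute.*

*Proof.* The hypothesis gives $m\ge8t$. Recall that $B\ge1/2$. From (13) and $\omega_k\le m^{-k}$,
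$$\nu_1(S)\le\sum_{k\ge1}\Big(\frac2m\Big)^k\le\frac4m,\qquad \nu_2(S^c)\le\sum_{k\ge1}\Big(\frac tm\Big)^k\le\frac{2t}m, \tag{14}$$
$$(\nu-\nu_2)(S)\le(D_\gamma e^{1/d}-1)W_\gamma. \tag{15}$$

On $S^c$ there are two cases. If $K=0$ or $b\le2\rho$, then (8) gives $C_\gamma-C\le(D_\gamma e^{\tau_0K}-1)C$. Otherwise $K\ge1$, $\tau\le t$ and $b>2\rho$, so (8) and Lemma 8 give $C_\gamma\le D_\gamma(4t)^Ke^{\Lambda(\rho)}$. Therefore
$$(\nu-\nu_1)(S^c)\le B\big[D_\gamma\check\Pi(e^{\tau_0K})-1\big]+\frac{8t}mD_\gamma e^{\Lambda(\rho)}\le c\,\mathsf e(\rho)B. \tag{16}$$
This proves the bound on $\nu(S^c)$.

By Lemma 9, both $\nu-\nu_1$ and $\nu-\nu_2$ are nonnegative measures. The total variation norm of $\nu-\nu_1-\nu_2$ is therefore at most
$$(\nu-\nu_1)(S^c)+\nu_2(S^c)+(\nu-\nu_2)(S)+\nu_1(S)\le c\,\mathsf e(\rho)(B+W_\gamma),$$
by (14)–(16). The measure $\nu_1+\nu_2$ has mass $B+W_\gamma$, and normalizing two measures at most doubles their relative distance. This proves (3).

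The $(\delta,\phi)$-marginal of the mixture in (3) is at distance $w_\gamma\,\mathsf d_{\rm tv}(\Gamma_\gamma^{\delta,\phi},\check\Pi^{\delta,\phi})$ from $\check\Pi^{\delta,\phi}$. This is at most $2w_\gamma$, and at least
$$2w_\gamma\big[\Gamma_\gamma(S)-\check\Pi(S)\big]\ge2w_\gamma-\frac{2\nu_2(S^c)+2\nu_1(S)}B .$$
With (14) and (3), this proves (4). ∎

To prove Theorem 2 we may assume that $\varepsilon_\gamma$ is below a small absolute constant, since otherwise the bounds are trivial. Take $\rho=g$, so that $\Lambda(\rho)=0$ and $\tau_0\le1$. Since $m\ge8$,
$$\check\Pi(e^K)\le e^R\,\mathsf E[e^K]/B\le4e^R .$$
Jensen's inequality then gives
$$\check\Pi(e^{\tau_0K})\le(4e^R)^{\tau_0}\le1+c\sqrt\gamma\,g(1+R).$$
Hence $\mathsf e(g)\le c\,\varepsilon_\gamma$, and Lemma 10 applies. ∎

### 6.3. Proof of Theorem 4

The bounds (17) and (18) below follow a standard pattern; see for instance Castillo et al. (2015). Write $y=X\theta_\star$, so that $\ell(0)-\ell(\theta_\star)=\|y\|^2/2+\langle\epsilon,y\rangle$.

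Consider the cube of vectors $v\in\mathbb R^d_{\delta_\star}$ with $\|v\|_\infty\le1/(s\sqrt n)$. Its volume is at least $d^{-2s}$. On it $\|Xv\|\le1$, so
$$\ell(\theta_\star)-\ell(\theta_\star+v)\ge\langle\epsilon,Xv\rangle-1/2 .$$
By symmetry, the average of $e^{\langle\epsilon,Xv\rangle}$ over the cube is at least one. For $\phi$ as in (5), $p_\phi$ is bounded below on $[-c_0-1,c_0+1]$ by a constant depending only on $c_0$. Hence, for some $c_1=c_1(c_0)$,
$$B\ge e^{\ell(0)-\ell(\theta_\star)}d^{-c_1s}. \tag{17}$$

Let $\Pi$ be the prior on $(\delta,\phi,\theta)$. We work on the event where
$$\|X'\epsilon\|_\infty\le2\sqrt{n\log d},\qquad|\langle\epsilon,y\rangle|\le\|y\|\sqrt{2\log d},\qquad\int\Big(\frac m2\Big)^Ke^{\ell(\theta_\star)-\ell(\theta)}\,\mathrm d\Pi\le2d .$$
Each condition fails with probability at most $1/d$. For the first two, use $\mathbb P(|\zeta|>x)\le e^{-x^2/2}$ for a standard normal $\zeta$. For the third, use Markov's inequality: a likelihood ratio has mean one, so the integral has mean $\mathsf E(m/2)^K\le2$.

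On this event, (17) and the last two conditions give (6), together with
$$\check\Pi\big((m/2)^K\big)\le2d^{1+c_1s}. \tag{18}$$

Choose $r_0=c_2\sqrt{s\log d}$ with $c_2^2=\max(32,4c_1)$, and $\rho=2\sqrt{n\log d}+r_0\sqrt n$. We claim that $e^{\Lambda(\rho)}\le2B$.

If $\|y\|\le r_0$, then $g\le\rho$. Thus $\Lambda(\rho)=0$, and the claim holds because $B\ge1/2$.

If $\|y\|>r_0$, put $v=\epsilon+r_0y/\|y\|$, so that $\|X'v\|_\infty\le\rho$. For every $x$,
$$\ell(x)\ge\langle v,Z-Xx\rangle-\tfrac12\|v\|^2\ge\ell(0)-\tfrac12\|Z-v\|^2-\rho\|x\|_1 .$$
It follows that
$$\Lambda(\rho)\le\tfrac12(\|y\|-r_0)^2\le\tfrac12\|y\|^2-\tfrac12r_0\|y\|\le\tfrac12\|y\|^2-\|y\|\sqrt{2\log d}-c_1s\log d .$$
By (17) the right side is at most $\log B$, which proves the claim.

We may again assume that $\varepsilon'_\gamma$ is small, so that $s\tau_0\le c\sqrt{\gamma ns^3\log d}\le1$. Since $m\ge8$, we have $\log(m/2)\ge\max\{1,\frac23(u-1)\log d\}$. By (18) and Jensen's inequality,
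$$\check\Pi(e^{\tau_0K})\le(2d^{1+c_1s})^{\tau_0/\log(m/2)}\le1+c\,s\tau_0 .$$
Finally, $g\le c_0ns+2\sqrt{n\log d}$ and $\gamma n\le1$, so
$$t\le c\big(\sqrt\gamma\,ns+\sqrt{\log d}\big). \tag{19}$$
Thus $\mathsf e(\rho)\le c\,\varepsilon'_\gamma$, and Lemma 10 applies. ∎

### 6.4. Proof of Theorem 5

For the Beta prior,
$$\omega_k=\frac{d^u}{d^u+d}\prod_{i=0}^{k-1}\frac{d-i}{d^u+d-1-i}.$$
So $\omega_km^k$ lies between $(1+1/m)^{-d-1}\prod_{i<k}(1-i/d)$ and $\prod_{i<k}(1-i/d)$. Uniformly in $0\le k\le d$, this gives
$$\omega_km^k\le1,\qquad\omega_km^k=e^{d\psi(k/d)+o(d)},\qquad\psi(x)=\int_0^x\log(1-v)\,\mathrm dv. \tag{20}$$
The function $\psi$ is continuous on $[0,1]$, with $\psi(1)=-1$ and $\psi''\le-1$.

By (20), H2 holds for large $d$. Each model of size $s$ has prior mass $\omega_s/\binom ds\ge\frac12(2d^u)^{-s}$. Under (U), the event $\lambda_1,\lambda_2\in[1,2]$ has probability at least $M^{-2}$. Under (LN), the event $\lambda\in[1,2]$ has constant probability. So (5) holds after enlarging $c_0$, and Theorem 4 applies.

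We now use H4, (6), (18) and $R\le\|Z\|^2/2$. With probability tending to one, for some constants $c_3,c_4>0$,
$$\log B\ge c_3n,\qquad R=O(n)=o(d),\qquad\check\Pi(K>c_4s)=o(1). \tag{21}$$
Put $\kappa=\sqrt{\gamma/\gamma_c}$. For part 1 it suffices, by (3) and (21), to show that $W_\gamma=O(1)$.

*The hyperprior (U).* By (12), $\kappa m\lambda_1/M\le\tau\le\kappa m+1$. If $\limsup\kappa<1$, then
$$W_\gamma\le\sum_{k\ge1}(\kappa+1/m)^k=O(1).$$

Suppose that $\liminf\kappa>1$. The variable $\lambda_1/M$ is stochastically larger than a $\mathbf U(0,1)$ variable, so (11) gives
$$\frac{\omega_k(\kappa m)^k}{k+1}\le\nu(K=k)\le e^R\omega_k(\kappa m+2)^k .$$
By (20) and (21), uniformly in $k$,
$$\nu(K=k)=e^{d\Psi(k/d)+o(d)},\qquad\Psi(x)=\psi(x)+x\log\kappa .$$
The derivative of $\Psi$ vanishes at $x_0=1-1/\kappa$, so $\Psi(x)\le\Psi(x_0)-(x-x_0)^2/2$. Since $\psi$ is uniformly continuous and $\log\kappa>0$, we also have $\Psi(\lceil dx_0\rceil/d)\ge\Psi(x_0)-o(1)$. Hence $K/d-x_0\to0$ under $\check\Pi_\gamma$.

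*The hyperprior (LN).* Here $\tau=\lambda\sqrt{\pi\gamma/2}$ and $\mathsf E\lambda^k=e^{k^2/2}$. For $k\ge1$ this gives
$$(\mathsf E\tau^k)^{1/k}=\kappa\,m\,e^{1-(d-k)/2}.$$

Suppose that $\limsup\kappa<1$. For $1\le k\le d-4$,
$$\omega_k\mathsf E\tau^k\le e^{-k(d-k)/4}\le e^{-(d-1)/4}.$$
For $k>d-4$, (20) gives $\omega_km^k=e^{-d+o(d)}$, so $\omega_k\mathsf E\tau^k\le\kappa^ke^{o(d)}$. Hence $W_\gamma\to0$.

Suppose that $\liminf\kappa>1$. By (11) and (20), $\nu(K=d)\ge\kappa^de^{o(d)}$. For $k\le d/2$ and large $d$, (11) and Minkowski's inequality give
$$\nu(K=k)\le e^R\big(1/m+\kappa e^{1-d/4}\big)^k\le e^R\kappa^{d/2}.$$
Hence $\check\Pi_\gamma(K\le d/2)\to0$.

*The $\beta$-distance.* In both cases of part 2, $\check\Pi_\gamma(K\ge c_5d)\to1$ for some $c_5>0$. By (21), $K/d\to0$ under $\check\Pi$. The function $\min\{1,2K/(c_5d)-1\}$ is bounded by one in absolute value and has Lipschitz constant $O(1/d)$. Its two expectations tend to $1$ and $-1$, so $\mathsf d_\beta\to2$. ∎

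### 6.5. Proof of Proposition 6

For $j\ge2$, put $a_j=\max(1,j^{2u}\gamma_j^{-1/2})$ and $x_j=(2a_j)^j$. Give $\lambda$ mass $2^{-j}x_j^{1-j}$ at $x_j$. Put the remaining mass, which is at least $1/2$, at $1$.

For $j>k$ the $j$-th atom contributes at most $2^{-j}$ to $\mathsf E\lambda^k$, so all moments are finite. Condition (5) holds after enlarging $c_0$, and hence so does (21).

Since $\mathsf E\lambda^d\ge a_d^d$, we have $\bar\tau:=(\mathsf E\tau^d)^{1/d}\ge d^{2u}$ whenever $\gamma\ge\gamma_d$. By (11) and (20),
$$\frac{\nu(K\le d/2)}{\nu(K=d)}\le\frac{e^R(2\bar\tau)^{d/2}}{\omega_d\bar\tau^d}\le e^{o(d)}\Big(\frac{\sqrt2\,e}d\Big)^d\to0 .$$
We conclude as at the end of Section 6.4. ∎

### 6.6. Proof of Theorem 7

We use a form of the usual conductance argument (Lawler and Sokal (1988)).

**Lemma 11.** *Let $\Delta_0\subset\Delta$ have positive mass, and let $\mathcal T$ be a measurable set of values of $(\phi,\theta)$. A blockwise chain started from $Q=\check\Pi_\gamma(\cdot\,|\,\delta\in\Delta_0)$ leaves $\Delta_0$ within $j$ transitions with probability at most $j\chi$, where*
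$$\chi=\frac{\nu(\Delta_0\times\mathcal T^c)+\nu(\Delta_0^c\times\mathcal T)}{\nu(\delta\in\Delta_0)}.$$
*Its law at time $j$ is within $2j\chi$ of $Q$ in total variation.*

*Proof.* By invariance, the law of the chain at every time is at most $\check\Pi_\gamma/\check\Pi_\gamma(\delta\in\Delta_0)$. A transition that leaves $\Delta_0$ keeps $(\phi,\theta)$ fixed. It therefore starts in $\Delta_0\times\mathcal T^c$ or ends in $\Delta_0^c\times\mathcal T$. A union bound gives the first claim.

On $\{\delta\in\Delta_0\}$ the law at time $j$ is at most $Q$, and it has mass at least $1-j\chi$ there. This gives the second claim. ∎

We work on the event where the bounds of Section 6.3 and (21) hold.

*Part 1.* Take $\Delta_0=\{K\le k\}$ with $k=\lfloor c'n/\log d\rfloor$, and $\mathcal T=\{\tau\le\sqrt m\}$. By (19) and H4, $t\le\sqrt m$ for large $d$. By (12), $\tau\le2M$. Since $M$ is at most a fixed power of $d$, (13) and (21) give, for a small enough constant $c'>0$,
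$$\nu(K\le k,\ \tau>t)\le e^{1/d}(2M)^k\le Be^{-c_3n/2}. \tag{22}$$
By (8), (18) and $s\log d=o(n)$, there is a constant $c''>0$ with
$$\nu(K>k,\ \tau\le\sqrt m)\le B\,\check\Pi\big((2\sqrt m)^K\mathbf 1_{\{K>k\}}\big)\le2Bd^{1+c_1s}\Big(\frac4{\sqrt m}\Big)^k\le Be^{-c''n}.$$
Since $k/s\to\infty$, (21) gives $\nu(K\le k)\ge\nu_1(K\le k)=(1-o(1))B$. Hence $\chi\le e^{-2cn}$ for some constant $c>0$.

By Lemma 10 and (22), we also have
$$\nu(K\le k)\le\nu(S^c)+\nu(K\le k,\ \tau>t)\le(1+o(1))B .$$
As $\nu\ge\nu_1$, it follows that $Q\ge(1-o(1))\mathbf 1_{\{K\le k\}}\hat\Pi_\gamma$, and so $\mathsf d_{\rm tv}(Q,\hat\Pi_\gamma)\to0$. Markov kernels contract total variation, so Lemma 11 gives
$$\mathsf d_{\rm tv}(Q_j,\hat\Pi_\gamma)\le2\,\mathsf d_{\rm tv}(Q,\hat\Pi_\gamma)+2j\chi .$$
This proves part 1.

*Part 2.* Put $\zeta=(\theta-\gamma\nabla\ell(\theta))/\sqrt\gamma$. Since $P(x)\ge P(0)$, for $x\in\mathbb R^d_\delta$ we have
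$$F_\theta(x)\ge F_\theta(0)-\frac{\langle\zeta,x\rangle}{\sqrt\gamma}+\frac{\|x\|^2}{2\gamma}\ge F_\theta(0)-\frac K2\|\zeta\|_\infty^2 .$$
In linear regression both inequalities in (10) are equalities. Hence
$$f(\theta)\le N_\gamma(\theta)\big(\tau e^{\|\zeta\|_\infty^2/2}\big)^K,$$
with equality when $K=0$.

Take $\Delta_0=\{0\}$ and $\mathcal T=\{\tau\le e^{-d/4},\ \|\zeta\|_\infty^2\le d/4\}$. The last display gives $\nu(\Delta_0^c\times\mathcal T)\le e^{-d/8}$.

Under $N_\gamma$, the vector $\zeta$ has law $\mathbf N(-\sqrt\gamma\,\nabla\ell(0),A_0)$. For large $d$, each coordinate has variance at most one and mean at most one in absolute value. Since $\gamma\le2\gamma_c$, the event $\tau>e^{-d/4}$ requires $\log\lambda>d/5$ for large $d$. Therefore
$$\nu(\Delta_0\times\mathcal T^c)\le e^{-d^2/50}+d\,e^{-(\sqrt d/2-1)^2/2}.$$

Finally, $\nu(\delta=0)=\omega_0\in[1/2,1]$. Thus $\chi\le e^{-d/9}$ for large $d$, and $\check\Pi_\gamma(\delta=0)\le1/B\to0$. Lemma 11 completes the proof. ∎
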